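# Bounded Regret for Online Convex Optimization with Sequential Multi-point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online convex optimization with multi-point bandit feedback, the learner evaluates each loss at $k$ points and pays the average of the $k$ values. The standard algorithms fix all $k$ points before seeing any value, and they aim to match the full-information regret, which grows like $\sqrt T$. We show that much less regret is possible when the values arrive one at a time. For $L$-Lipschitz convex losses on $d$-dimensional sets of radius $R$, and for every fixed $k\ge3$, the minimax regret is $\Theta(LR\min\{T,\sqrt{dT},d^2\})$, with no logarithmic factors. The regret is therefore bounded independently of the horizon, without smoothness or strong convexity. Three queries are necessary: with two, the minimax regret remains $\Theta(LR\min\{T,\sqrt{dT}\})$. The general algorithm takes exponential time. For smooth losses on a strongly convex set, we give a single-loop projection-free algorithm with $O(\log T)$ regret that uses one linear optimization and $O(d)$ further operations per round.**

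## I. INTRODUCTION

In online convex optimization (OCO), a learner picks points of a convex set $\mathcal K\subset\mathbb R^d$ for $T$ rounds and competes with the best fixed point in hindsight. For Lipschitz convex losses the minimax regret has order $\sqrt T$, even if each loss is revealed in full after the point is played [15]. Often only function values can be observed [12]. Agarwal, Dekel and Xiao [1] introduced the multi-point bandit model, in which the learner evaluates each loss at $k$ points and pays the average. Two points suffice for regret $O(\sqrt{dT})$ [11], [24].

Work on this model has taken the full-information regret as its target. Ding and Lavaei [10] showed that simple projection-free algorithms reach this target on structured problems. They obtained regret $O(T^{2/3})$ for smooth losses or strongly convex sets, matching [17], [25]. With gradients, $\tilde O(\sqrt T)$ is now known on strongly convex sets [21]. On general sets, the $T^{3/4}$ rate of online Frank–Wolfe [16] is the best dimension-free rate with one linear optimization per round [2], [26].

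The algorithms of [1], [10], [11], [24] choose all points of a round before seeing any of their values. The definition of the regret does not require this, and evaluations of one loss are often made one after another. A late query can then profit from an early one. The profit looks small: every query is charged, and a few values of a nonsmooth convex function need not even reveal a descent direction. This leads to the following question: *Is the full-information regret the limit of multi-point bandit feedback, and if not, how many function values per round and how much problem structure are needed to go below it?*

We answer this question for sequential queries.

- Three queries per round give expected regret $O(LRd^2)$ for every horizon, every convex body and all Lipschitz convex losses (Theorem 1).
- For every fixed $k$, regret $\Omega(LR\min\{T,\sqrt{dT},d^2\})$ is unavoidable, even if all losses have a common minimizer (Theorem 2).
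- Two sequential queries are no better in the worst case than two simultaneous ones. Their regret is unbounded even for bounded losses (Theorem 3).
- With the two structures studied in [10], smooth losses and a strongly convex set, a simple projection-free algorithm has regret $O(\log T)$ (Theorem 4).

The protocol is a natural variant of [1], and we claim no novelty for it. The closest earlier result is due to Bhaskara et al. [3]. They obtain horizon-free regret when the learner is told which of two points is better before it plays. Their probes are free, their adversarial results reveal the loss after each round, and their bandit results concern finitely many stochastic arms. We borrow their idea that choosing the better of two samples pays for the instability of the learner. Hints [9] and alternating play [7] also beat $\sqrt T$, again with full information. Horizon-free bounds are known in contextual search and for comparators with zero loss [20], [23], and Kerger [18] proves a near-quadratic query lower bound for minimizing a single function from exact values. To our knowledge, no horizon-free bound was known for adversarial convex losses observed through a constant number of paid function values.

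Our upper bound uses mirror descent with a multiscale entropy, as in [4] and in the spirit of chaining [6]. Like kernel methods for bandits [5], it estimates a minorant of the loss. The new ingredient is a minorant that is valid on the whole set and whose estimation variance is paid for at every scale. Our lower bound hides a linear map in the losses, an idea used for noisy one-point feedback by Rajaraman and Han [22].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal B^d$ for the unit ball, and $a_+=\max\{a,0\}$. We set $\operatorname{sign}0=0$. The letters $c,C$ denote positive universal constants that may change from line to line. Algorithm $i$ is denoted by $\mathcal A_i$.

## II. PRELIMINARIES

In round $t$, the learner plays $y_{t,1},\dots,y_{t,k}\in\mathcal K$. It observes the exact value $f_t(y_{t,i})$ before it chooses $y_{t,i+1}$. The regret is that of [1], [10]:
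$$\mathcal R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(y_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The horizon is known and the adversary is oblivious.

**Assumption 1.** *The set $\mathcal K$ is convex and compact, with $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$ for some $r>0$.*

**Assumption 2.** *Each $f_t$ is convex and $L$-Lipschitz on $\mathcal K$.*

**Lemma 1** ([24])**.** *For every $k\ge2$, some learner with simultaneous queries has $\mathbb E[\mathcal R_T]\le CLR\sqrt{dT}$.*

Here the method of [24] is run with a small smoothing radius on a slightly shrunken copy of $\mathcal K$, and a query is repeated if $k>2$. In the rest of this section and in the proofs of Theorems 1–3, we rescale so that $L=R=1$.

### A. Directional derivatives from bandit feedback

Let $\delta=1/T$ and $\tau=\delta^2r/(2d^2)$. In each round we draw $u$ uniformly from $\frac r2\mathcal B^d$ and put
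$$F(y)=f_t((1-\delta)y+\delta u).$$
To *query $F$ at $y$* means to play $(1-\delta)y+\delta u$. If $y$ is within distance $\tau$ of $\mathcal K$, this point lies in $(1-\delta)\mathcal K+\delta r\mathcal B^d\subseteq\mathcal K$. The function $F$ is convex and $1$-Lipschitz, and $|F-f_t|\le2\delta$ on $\mathcal K$.

**Lemma 2.** *Fix $y\in\mathcal K$ and a unit vector $e$. Almost surely $F$ is differentiable at $y$. The quotient $D=(F(y+\tau e)-F(y))/\tau$ satisfies $|D|\le1$ and $\mathbb E|D-\langle\nabla F(y),e\rangle|\le\delta/d$.*

*Proof.* Differentiability follows from Rademacher's theorem, and convexity gives $D\ge\langle\nabla F(y),e\rangle$. The function $\mathbb E_uF$ averages $f_t$ over balls of radius $\delta r/2$. By the spherical formula for the gradient of such an average [12], its gradient is $2d/(\delta r)$-Lipschitz. Hence $\mathbb E[D-\langle\nabla F(y),e\rangle]\le d\tau/(\delta r)\le\delta/d$. □

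### B. Mirror descent over nested partitions

Let $J\ge1$ be the least integer with $16^{-J}\le\delta$. Let $\mathcal N_0=\{0\}$. For $1\le j\le J$, let $\mathcal N_j\subset\mathcal K$ be a $16^{-j}$-net with at most $(3\cdot16^j)^d$ points, and assign to each of its points a nearest parent in $\mathcal N_{j-1}$.

Put $\mathcal X=\mathcal N_J$, and let $\mathcal P_j$ be the partition of $\mathcal X$ by ancestors in $\mathcal N_j$. These partitions are nested, $\mathcal P_0$ is trivial, and $\mathcal P_J$ consists of singletons. Define
$$\beta_j=2^{-j-1},\qquad\rho_j=C_0\beta_j^4,\qquad C_0=550.$$
Then $\sum_{j\ge1}\beta_j=1/2$ and $\log|\mathcal P_j|\le4dj$. Each cell of $\mathcal P_{j-1}$ has diameter at most $2\sum_{i\ge j-1}16^{-i}\le\rho_j$.

Let $p_1$ be the law of the following point of $\mathcal X$: choose $j\in\{1,\dots,J\}$ with probability proportional to $2^{-j}$, then a uniform cell of $\mathcal P_j$, then a uniform point of that cell. Let $\mathrm{KL}_j$ denote the relative entropy between the distributions induced on $\mathcal P_j$. Given $\Lambda>0$ and functions $\varphi_t:\mathcal X\to\mathbb R$, set
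$$p_{t+1}=\operatorname*{argmin}_p\big\{\mathbb E_p\varphi_t+\mathcal D(p,p_t)\big\},\qquad\mathcal D(p,p')=\Lambda\sum_{j=1}^J\beta_j\mathrm{KL}_j(p\,\|\,p').\tag{1}$$
Every $p_t$ has full support.

**Lemma 3.** *Suppose that $\varphi_t=\sum_{j=1}^J\varphi_{t,j}$, where $\varphi_{t,j}$ is constant on the cells of $\mathcal P_j$ and $|\varphi_{t,j}|\le\Lambda\beta_j$. Then, for every $x\in\mathcal X$,*
$$\sum_{t=1}^T\big(\mathbb E_{p_t}\varphi_t-\varphi_t(x)\big)\le5d\Lambda+\sum_{t=1}^T\Gamma_t,\qquad\Gamma_t=\sum_{j=1}^J\frac{\mathbb E_{p_t}\varphi_{t,j}^2}{\Lambda\beta_j}.$$

*Proof.* Let $p^*$ be the point mass at $x$. Since $\mathcal D$ is a Bregman divergence, optimality in (1) gives
$$\mathbb E_{p_{t+1}}\varphi_t-\varphi_t(x)\le\mathcal D(p^*,p_t)-\mathcal D(p^*,p_{t+1})-\mathcal D(p_{t+1},p_t).$$
The variational formula for relative entropy, together with $e^{-a}\le1-a+a^2$ for $|a|\le1$, gives
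$$-\mathbb E_{p_{t+1}}\varphi_{t,j}-\Lambda\beta_j\mathrm{KL}_j(p_{t+1}\|p_t)\le\Lambda\beta_j\log\mathbb E_{p_t}e^{-\varphi_{t,j}/(\Lambda\beta_j)}\le-\mathbb E_{p_t}\varphi_{t,j}+\frac{\mathbb E_{p_t}\varphi_{t,j}^2}{\Lambda\beta_j}.$$
Sum over $j$, add the first inequality, and telescope. Each cell of $\mathcal P_j$ has $p_1$-mass at least $e^{-5dj}$, so $\mathcal D(p^*,p_1)\le5d\Lambda\sum_jj\beta_j\le5d\Lambda$. □

### C. Lewis position

The first assertion below is the classical change of basis of Lewis [19]. A fraction with denominator $\|z\|$ is read as zero when $z=0$.

**Lemma 4.** *Let $\Delta$ be a random vector with finitely many values, which span $\mathcal V\subseteq\mathbb R^d$, and suppose $\|\Delta\|\le\rho$. There is a positive definite operator $A$ on $\mathcal V$ such that $z=A^{-1}\Delta$ satisfies $\mathbb E[zz^\top/\|z\|]=I_{\mathcal V}$. Extend $A$ by zero on $\mathcal V^\perp$. Then:*

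*(i) $\|A\|\le\rho$ and $\mathbb E\langle\Delta,z\rangle\le d\rho$.*

*(ii) For an independent standard Gaussian vector $U$ and every $g\in\mathbb R^d$,*
$$\mathbb E_U\big|\langle g,\mathbb E_\Delta[\operatorname{sign}\langle U,z\rangle\,\Delta]\rangle\big|\ge\frac2\pi\|Ag\|.$$

*Proof.* Minimize $\mathbb E\|B\Delta\|-\log|\det B|$ over invertible operators on $\mathcal V$. The first term is a norm in $B$, so a minimizer exists. By polar decomposition it can be taken positive definite. Let $A=B^{-1}$. Differentiating along $(I+\epsilon M)B$ gives $\mathbb E[z^\top Mz/\|z\|]=\operatorname{tr}M$ for all $M$, which is the stated identity.

The identity implies $A=\mathbb E[\Delta z^\top/\|z\|]$ and $\mathbb E\|z\|\le d$. This proves (i).

For (ii), let $\gamma=Ag$, which we may assume is nonzero. Then $\langle g,\Delta\rangle=\langle\gamma,z\rangle$. Grothendieck's identity states that
$$\mathbb E_U[\operatorname{sign}\langle U,\gamma\rangle\operatorname{sign}\langle U,z\rangle]=\frac2\pi\arcsin\frac{\langle\gamma,z\rangle}{\|\gamma\|\|z\|}.$$
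Bound the absolute value in (ii) from below by multiplying its argument by $\operatorname{sign}\langle U,\gamma\rangle$. Since $a\arcsin a\ge a^2$, the resulting expectation is at least $\frac2\pi\mathbb E\big[\langle\gamma,z\rangle^2/(\|\gamma\|\|z\|)\big]=\frac2\pi\|\gamma\|$. □

## III. BOUNDED REGRET FOR CONVEX LOSS FUNCTIONS

**Theorem 1.** *Under Assumptions 1 and 2, for every $k\ge3$ and every $T$, Algorithm $\mathcal A_1$ satisfies*
$$\mathbb E[\mathcal R_T(\mathcal A_1)]\le CLRd^2.$$

We first define the objects that the algorithm computes from its current distribution $p$ on $\mathcal X$. Let $\mathbb E_j$ denote conditional expectation under $p$ given $\mathcal P_j$, and set
$$\mu=\mathbb E_px,\qquad\Delta_j=\mathbb E_jx-\mathbb E_{j-1}x.$$
Then $x-\mu=\sum_j\Delta_j(x)$ and $\|\Delta_j\|\le\rho_j$. Apply Lemma 4 to $\Delta_j$ to obtain $\mathcal V_j$, $A_j$ and $z_j$. Let $\{e_{j,i}\}_i$ be an orthonormal eigenbasis of $A_j$ on $\mathcal V_j$, with eigenvalues $\sigma_{j,i}$. Define
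$$c_{j,i}=\frac{\mathbb E_p\langle e_{j,i},\Delta_j\rangle^2}{\sigma_{j,i}},\qquad q_{j,i}=\frac{\beta_j}{2d}\Big(1+\frac{c_{j,i}}{\rho_j}\Big),\qquad q_0=1-\sum_{j,i}q_{j,i}.\tag{2}$$
Lemma 4(i) gives $\sum_ic_{j,i}\le d\rho_j$. Hence $\sum_iq_{j,i}\le\beta_j$ and $q_0\ge1/2$.

Given independent standard Gaussian vectors $U=(U_1,\dots,U_J)$, let $s_j=\operatorname{sign}\langle U_j,z_j\rangle$ and $w_j=s_j-\mathbb E_{j-1}s_j$. Put
$$\omega=1+\sum_j\beta_jw_j,\qquad b_j=\frac{\beta_j}2\mathbb E_p[s_j\Delta_j],\qquad Y=\mu+\sum_jb_j.\tag{3}$$
The function $w_j$ is constant on the cells of $\mathcal P_j$, bounded by $2$, and odd in $U_j$. It satisfies $\mathbb E_pw_j=0$ and $\mathbb E_p[w_jx]=\mathbb E_p[s_j\Delta_j]$. Therefore
$$0\le\omega\le2,\qquad\mathbb E_U\,\omega(x)=1,\qquad\mathbb E_p\,\omega=1,\qquad\mathbb E_p[\omega x]=2Y-\mu.\tag{4}$$
So $\omega p$ is a random reweighting of $p$, and $Y$ lies halfway between the means of $p$ and $\omega p$. In particular, $Y\in\mathcal K$.

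---

**Algorithm 1** Sequential $k$-point bandit algorithm with multiscale mirror descent

**Inputs:** horizon $T$, set $\mathcal K$, $k\ge3$, $\Lambda=500C_0d$
**Initialization:** $p_1$ as in Section II-B

**For** $t=1,\dots,T$:

1. Set $p=p_t$ and draw $u,U,U'$ independently. Form $F$ from $u$, the quantities (3) from $U$, and a second point $Y'$ from $U'$.
2. Independently choose one of the following.
   - *Comparison, with probability $q_0$.* Query $F$ at $Y$, then at $Y'$, then $k-2$ times at whichever gave the smaller value. Set
   $$\varphi_t(x)=(\omega(x)-1)(F(Y)-F(Y'))/q_0.$$
   - *Derivative $(j,i)$, with probability $q_{j,i}$.* Query $F$ once at $Y+\tau e_{j,i}$ and $k-1$ times at $Y$. With $D_{j,i}=(F(Y+\tau e_{j,i})-F(Y))/\tau$, set
   $$\varphi_t(x)=\omega(x)D_{j,i}\langle e_{j,i},\Delta_j(x)-b_j\rangle/q_{j,i}.$$
3. Compute $p_{t+1}$ by (1).

---

The proof rests on three lemmas about a single round. In them, expectations are conditional on the earlier rounds. Write $g=\nabla F(Y)$ and
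$$G=\mathbb E\big(F(Y)-F(Y')\big)_+,\qquad H=\mathbb E\langle g,Y-\mu\rangle.$$
The quantity $G$ is the saving from replaying the better point, and $H$ measures the curvature of the loss. Both will enter the regret with a negative sign, and together they pay for $\Gamma_t$.

**Lemma 5.** *For every $x\in\mathcal X$,*
$$\mathbb E[F(Y)-F(x)]\le\mathbb E[\mathbb E_p\varphi_t-\varphi_t(x)]-H+C\delta.$$

*Proof.* By Lemma 2, replacing each $D_{j,i}$ by $\langle g,e_{j,i}\rangle$ changes $\mathbb E\varphi_t(x)$ by at most $\sum_{j,i}4\rho_j\delta/d\le C\delta$. Make this replacement.

We have $x-Y=\sum_j(\Delta_j(x)-b_j)$, and the $j$th term lies in $\mathcal V_j$. Derivative rounds therefore contribute $\mathbb E[\omega(x)\langle g,x-Y\rangle]$ to $\mathbb E\varphi_t(x)$. Since $F(Y')$ is independent of $U$, comparison rounds contribute $\mathbb E[(\omega(x)-1)F(Y)]$. Hence
$$\mathbb E\varphi_t(x)=\mathbb E\big[\omega(x)\big(F(Y)+\langle g,x-Y\rangle\big)\big]-\mathbb EF(Y).$$
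By convexity and the first two relations in (4), this is at most $\mathbb E[F(x)-F(Y)]$. By the last two relations in (4), its average over $x\sim p$ equals $\mathbb E\langle g,Y-\mu\rangle=H$. □

**Lemma 6.** *We have $H\ge0$, and $\beta_j\mathbb E\|A_jg\|\le\pi(2G+H)$ for every $j$.*

*Proof.* Let $B=F(Y')-F(Y)-\langle g,Y'-Y\rangle$, which is nonnegative by convexity. The points $Y,Y'$ are independent and identically distributed with mean $\mu$. Hence $\mathbb EB=H$, and
$$\mathbb E|\langle g,Y-Y'\rangle|\le\mathbb E|F(Y)-F(Y')|+\mathbb EB=2G+H.$$
Write $Y'=\mu+\sum_jb_j'$. The vector $b'_j$ is symmetric and independent of $g$, $Y$ and the other summands. Since $|a+b|+|a-b|\ge2|b|$, Lemma 4(ii) gives
$$\mathbb E|\langle g,Y-Y'\rangle|\ge\mathbb E|\langle g,b_j'\rangle|\ge\frac{\beta_j}\pi\mathbb E\|A_jg\|.\qquad\square$$

**Lemma 7.** *The function $\varphi_t$ has a decomposition as in Lemma 3 for which $\mathbb E\Gamma_t\le G/6+H+C\delta$.*

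*Proof.* In a comparison round, take $\varphi_{t,n}=\beta_nw_n(F(Y)-F(Y'))/q_0$. Since $|F(Y)-F(Y')|\le2$, we have $|\varphi_{t,n}|\le8\beta_n\le\Lambda\beta_n$. These rounds contribute at most
$$\frac4\Lambda\mathbb E(F(Y)-F(Y'))^2\le\frac{16G}\Lambda$$
to $\mathbb E\Gamma_t$.

In a derivative round $(j,i)$, let $\psi=D_{j,i}\langle e_{j,i},\Delta_j-b_j\rangle/q_{j,i}$. This function is constant on the cells of $\mathcal P_j$. Take
$$\varphi_{t,j}=\Big(1+\sum_{n\le j}\beta_nw_n\Big)\psi,\qquad\varphi_{t,n}=\beta_nw_n\psi\quad(n>j),$$
and $\varphi_{t,n}=0$ for $n<j$. Since $q_{j,i}\ge\beta_j/(2d)$, we have $|\psi|\le4C_0d\beta_j^3$. Thus $|\varphi_{t,n}|\le\Lambda\beta_n$ for all $n$. Moreover,
$$\Gamma_t\le\Big(\frac4{\Lambda\beta_j}+\sum_{n>j}\frac{4\beta_n}\Lambda\Big)\mathbb E_p\psi^2\le\frac5{\Lambda\beta_j}\mathbb E_p\psi^2.$$
Since $\mathbb E_p\Delta_j=0$, the definition of $b_j$ and the Cauchy–Schwarz inequality give
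$$\mathbb E_p\langle e_{j,i},\Delta_j-b_j\rangle^2\le2\sigma_{j,i}c_{j,i}.$$
Also $c_{j,i}/q_{j,i}\le2C_0d\beta_j^3$ by (2). The derivative rounds therefore contribute at most
$$\frac{20C_0d}\Lambda\sum_j\beta_j^2\sum_i\sigma_{j,i}\mathbb ED_{j,i}^2\le\frac1{25}\sum_j\beta_j^2\,\mathbb E\langle g,A_jg\rangle+C\delta.$$
The last step uses Lemma 2 and $\sigma_{j,i}\le\rho_j$. Since $\|g\|\le1$, we have $\langle g,A_jg\rangle\le\|A_jg\|$. Lemma 6 now gives
$$\mathbb E\Gamma_t\le\frac\pi{50}(2G+H)+\frac{16G}\Lambda+C\delta\le\frac G6+H+C\delta.\qquad\square$$

*Proof of Theorem 1.* In a comparison round, the expected average of the $k$ losses is $\mathbb EF(Y)-\frac{k-2}kG$. In a derivative round it is at most $\mathbb EF(Y)+\tau$. Since $q_0\ge1/2$ and $k\ge3$,
$$\mathbb E\Big[\frac1k\sum_if_t(y_{t,i})\Big]\le\mathbb EF(Y)-\frac G6+\delta.\tag{5}$$
Let $x^*$ minimize $\sum_tf_t$, and let $x\in\mathcal X$ be within distance $\delta$ of it. Then $F(x)\le f_t(x^*)+3\delta$. Combining (5) with Lemmas 5 and 7,
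$$\mathbb E\Big[\frac1k\sum_if_t(y_{t,i})\Big]-f_t(x^*)\le\mathbb E\big[\mathbb E_{p_t}\varphi_t-\varphi_t(x)-\Gamma_t\big]+C\delta.$$
Sum over $t$ and apply Lemma 3. This gives $\mathbb E[\mathcal R_T]\le5d\Lambda+C\delta T\le Cd^2$. □

Note that the order of the queries is used only in (5), and that the bound does not depend on $r$. The theorem is consistent with the stochastic optimization lower bounds of [11]: the later points of a round depend on $f_t$, so online-to-batch conversion does not apply to them. Algorithm $\mathcal A_1$ maintains up to $(48T)^d$ weights, so it is not computationally efficient.

## IV. LOWER BOUNDS

### A. Dependence on the dimension

**Theorem 2.** *Let $d,T\ge1$, $k\ge2$ and $\mathcal K=R\mathcal B^d$. For every randomized learner with $k$ sequential queries, there are nonnegative, convex, $L$-Lipschitz losses with a common zero in $\mathcal K$ such that*
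$$\mathbb E[\mathcal R_T]\ge c\,k^{-5}LR\min\{T,\sqrt{dT},d^2\}.$$

The hard losses have a weak linear trend. It is masked by noise everywhere except near a hidden subspace of dimension about $d/2$. The learner may find directions in this subspace, but we show that each one costs order $d^2$ rounds on average. The noise therefore remains effective for order $d^3$ rounds. The proof is in Appendix A.

### B. Two queries are not enough

**Theorem 3.** *Let $k=2$ and $\mathcal K=R\mathcal B^d$. For every randomized learner with sequential queries:*

*(a) There are affine $L$-Lipschitz losses with $\mathbb E[\mathcal R_T]\ge cLR\min\{T,\sqrt{dT}\}$.*

*(b) There are convex quadratic $L$-Lipschitz losses with $|f_t|\le LR$ on $\mathcal K$ and $\mathbb E[\mathcal R_T]\ge cLR\log T$.*

Part (a) uses large additive constants in the losses, which Assumption 2 permits. Part (b) shows that bounded regret remains impossible without them. Both parts are proved in Appendix B.

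Let $\mathcal M_k(d,T)$ be the minimax expected regret, taken in the worst case over known sets satisfying Assumption 1. Lemma 1, Theorems 1–3 and the trivial bound $2LRT$ determine it.

**Corollary 1.** *For every fixed $k\ge2$, uniformly in $d$ and $T$,*
$$\mathcal M_k(d,T)=\begin{cases}\Theta\big(LR\min\{T,\sqrt{dT}\}\big),&k=2,\\[2pt]\Theta\big(LR\min\{T,\sqrt{dT},d^2\}\big),&k\ge3.\end{cases}$$

## V. A PROJECTION-FREE ALGORITHM FOR STRUCTURED PROBLEMS

We now assume both structures from [10]. A loss is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz on $\mathcal K$. The set $\mathcal K$ is *$\alpha$-strongly convex* if, for all $x,x'\in\mathcal K$ and $\gamma\in[0,1]$, it contains the ball with center $\gamma x+(1-\gamma)x'$ and radius $\frac\alpha2\gamma(1-\gamma)\|x-x'\|^2$.

The algorithm accesses $\mathcal K$ through the oracle $\mathrm{LP}_{\mathcal K}(\theta)\in\operatorname{argmax}_{x\in\mathcal K}\langle\theta,x\rangle$. As in [21], it plays a scalar multiple of the leader.

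**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\mathcal K$ be $\alpha$-strongly convex, and let the losses be $\ell$-smooth. Put $\kappa=R^2+R/(2\alpha)$. For every $k\ge3$, Algorithm $\mathcal A_2$ with $\eta=6d^2\kappa(\ell+L/r)$ and $\tau=r/(2T)$ plays only feasible points and satisfies*
$$\mathbb E[\mathcal R_T(\mathcal A_2)]\le\eta\big(1+\log(1+T)\big).$$

---

**Algorithm 2** Sequential projection-free bandit algorithm

**Inputs:** horizon $T$, oracle $\mathrm{LP}_{\mathcal K}$, $\eta$, $\tau$
**Initialization:** $\theta_1=0$

**For** $t=1,\dots,T$:

1. Set $v_t=\mathrm{LP}_{\mathcal K}(\theta_t)$, $h_t=\langle\theta_t,v_t\rangle$ and $x_t=\frac{h_t}{h_t+\eta}v_t$.
2. Draw a standard basis vector $e$ uniformly. Play $x_t$ and $x_t+\tau e$, and set $D_t=(f_t(x_t+\tau e)-f_t(x_t))/\tau$.
3. With $\lambda_t=\frac{\eta}{(h_t+\eta)(\ell+L/r)}$, play $x_t-\lambda_tD_te$ for the remaining $k-2$ queries.
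4. Set $\theta_{t+1}=\theta_t-dD_te$.

---

The proof is in Appendix C. Note that the losses need not be strongly convex. For this class, [10] gives regret $O(T^{2/3})$. Every learner that chooses its points before seeing any value of $f_t$ has worst-case regret $\Omega(\sqrt T)$, even with full information afterwards.

## VI. CONCLUSION

With sequential queries, multi-point bandit feedback has a sharp threshold. Two values per round leave the minimax regret at order $\sqrt{dT}$. Three values cap it at order $d^2$, which is optimal for every fixed number of queries. Problem structure is not needed for this bound, but it allows a simple projection-free algorithm with logarithmic regret. It remains open whether $O(d^2)$ regret is attainable in polynomial time, and what the optimal regret is when $k$ grows with $d$.

## APPENDIX

In the lower bounds we draw the losses at random. By conditioning on its random seed, we may treat the learner as deterministic.

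### A. Proof of Theorem 2

Let $n=\lfloor d/2\rfloor$ and $m=2k$, and assume for now that $n\ge100k$. Write $x=(a,b)\in\mathbb R^n\times\mathbb R^n$, ignoring one coordinate if $d$ is odd.

**The losses.** Draw $W\in\mathbb R^{n\times n}$, $\theta\in\mathbb R^n$ and $V_1,\dots,V_T\in\mathbb R^{m\times2n}$ with independent $N(0,1/n)$ entries. For $\epsilon\in(0,1]$, define
$$\Phi(x)=\Big(b-Wa,\ \frac{\epsilon}{20}a\Big),\qquad o_t(x)=V_t\Phi(x)-\epsilon\langle\theta,a\rangle\mathbf 1,\qquad f_t(x)=\Big(\frac\epsilon2+\max_{l\le m}[o_t(x)]_l\Big)_+.$$
The map $\Phi$ is linear and injective. We reveal the whole vector $o_t(x)$ at each query.

If a query lies in the span of the earlier queries of its round, linearity already determines its answer. In that step we reveal the answer at some linearly independent vector instead, chosen by a fixed rule. Each round thus has $k$ linearly independent *basis queries*, whose span contains the points played.

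Apply Gram–Schmidt to the images under $\Phi$ of the basis queries of round $t$, and let $U$ have the resulting vectors as columns. Set $Z_t=\sqrt nV_tU$. Given $(W,\theta)$, each column of $U$ is chosen using $V_t$ only through its products with the earlier columns. Hence $Z_t$ is an $m\times k$ matrix of independent standard Gaussians.

**Flags.** For the analysis we maintain an orthogonal projector $Q$ on $\mathbb R^n$, initially zero, and write $Q^\perp=I-Q$. It records the directions in which the learner may have escaped the noise.

Just before a basis query is answered, let $A$, $B$ and $N$ have as columns the vectors $a$, $b$ and $\Phi(x)$ of that round's basis queries so far, including the current one. Put
$$\lambda=\inf\{\|Nv\|:\|Q^\perp Av\|=1\},$$
with $\inf\emptyset=\infty$. Let $\chi$ equal $\pi/2$ on $[0,1/4]$, equal $0$ on $[1/2,\infty]$, and be linear in between. Raise a *flag* with probability $\sin^2\chi(\lambda)$. If it is raised, add to $Q$ the projector $P_E$ onto $E=\operatorname{range}(Q^\perp A)$.

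Flags are part of the history, although the learner ignores them, so $Q$ is determined by the history. A flag is certain when $\lambda\le1/4$. Therefore, at the time of every answer,
$$\|Q^\perp Av\|\le4\|Nv\|\quad\text{for all }v.\tag{6}$$

**Scores.** The likelihood of a history given $(W,\theta)$ is a product of conditional probabilities for flags and conditional densities for answers. For each factor $\mathsf p$, use the projector $Q$ in force when it is drawn, and define
$$S=\sum(\nabla_W\log\mathsf p)\,Q^\perp,\qquad s=\sum Q^\perp\nabla_\theta\log\mathsf p.$$
The sums run over the whole game. Only derivatives along perturbations $\dot W=\dot WQ^\perp$ are needed. Along these, $\lambda$ is $1$-Lipschitz in the Frobenius norm or identically infinite, so the derivatives exist almost surely.

Each summand is a conditional score multiplied by a predictable projector. The partial sums are therefore martingales given $(W,\theta)$.

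If a flag adds the subspace $E$, all summands up to and including that flag are unprojected on $E$, and all later ones vanish on $E$. Thus **$SP_E$ and $P_Es$ are the gradients, along $E$, of the log-likelihood of the history up to that flag.**

**Lemma 8.** *We have $\mathbb E\|S\|_F^2\le Ck^4T$ and $\mathbb E\|s\|^2\le Ck^3\epsilon^2nT$.*

*Proof.* A flag does not contribute to $s$. Its contribution to $S$ has conditional second moment at most $4\sup|\chi'|^2=16\pi^2$.

Consider the first $i$ answers of a round, arranged as an $m\times i$ matrix. The product of their conditional densities is the density of $m$ independent Gaussian rows with mean $-\epsilon A^\top\theta$ and covariance $N^\top N/n$. Write $N=U_i\Xi$ for the Gram–Schmidt factorization, and let $Z$ consist of the first $i$ columns of $Z_t$. The logarithm of this density has gradients
$$\nabla_N=U_i(Z^\top Z-mI)\,\Xi^{-\top},\qquad\nabla_\theta=-\epsilon\sqrt n\,A\,\Xi^{-1}Z^\top\mathbf 1.$$
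Its gradient in $W$ is the upper block of $-\nabla_NA^\top$. By (6), $\|Q^\perp A\Xi^{-1}\|\le4$. The projected gradients in $W$ and $\theta$ therefore have norms at most
$$4\|Z_t^\top Z_t-mI\|_F\qquad\text{and}\qquad4\epsilon\sqrt n\,\|Z_t^\top\mathbf 1\|.$$
The same bounds hold for the first $i-1$ answers with the same $Q$. The score of the $i$th answer is the difference of these two gradients.

Finally, $\mathbb E\|Z_t^\top Z_t-mI\|_F^2=mk(k+1)$ and $\mathbb E\|Z_t^\top\mathbf 1\|^2=mk$. Sum the second moments of the martingale increments over the $kT$ queries. □

**Lemma 9.** *The final projector $Q_*$ satisfies $\mathbb E\operatorname{rank}Q_*\le Ck^5T/n^2$.*

*Proof.* Fix a history that ends with a raised flag. Let $E$ be the added subspace and $Q$ the preceding projector. Condition also on $\theta$ and $W(I-P_E)$. Let $\gamma$ be the Gaussian prior of $X=W|_E$, and let $\nu$ be its posterior.

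The density $d\nu/d\gamma$ is proportional to the likelihood, so it vanishes unless $\lambda<1/2$. We first show that this event has small prior probability.

The subspace $E_0=\operatorname{range}(B-WQA)$ is fixed by the conditioning and has dimension at most $k$. Since
$$(B-WA)v=(B-WQA)v-XQ^\perp Av,$$
the number $\lambda$ is at least the smallest singular value of $P_{E_0^\perp}X$. For an $n'\times k'$ standard Gaussian matrix, that singular value is below $\sqrt{n'}-\sqrt{k'}-a$ with probability at most $e^{-a^2/2}$ [8]. Here $n'\ge n-k$, $k'\le k$, the entries have variance $1/n$, and $n\ge100k$. It follows that
$$\gamma(\lambda<1/2)\le e^{-n/16},\qquad\text{and hence}\qquad\mathrm{KL}(\nu\|\gamma)\ge n/16.$$

The square root of the likelihood is locally Lipschitz in $X$. Indeed, the Gaussian densities are smooth and positive, and the flags contribute factors $\sin\chi(\lambda)$ or $\cos\chi(\lambda)$. The Gaussian logarithmic Sobolev inequality [14] therefore gives
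$$\frac n{16}\le\mathrm{KL}(\nu\|\gamma)\le\frac1{2n}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|_F^2=\frac1{2n}\mathbb E_\nu\|SP_E\|_F^2.$$
Average over the conditioning and sum over all steps at which a flag can be raised. The added subspaces are mutually orthogonal, so
$$\frac{n^2}8\,\mathbb E[\text{number of flags}]\le\mathbb E\|S\|_F^2.$$
Each flag increases the rank by at most $k$. Lemma 8 completes the proof. □

**Lemma 10.** *Every played point $(a,b)$ satisfies*
$$\mathbb E\langle\theta,a\rangle^2\le C\Big(\frac1n+\frac{k^5T}{n^3}+\epsilon\sqrt{\frac{k^3T}n}\Big).$$

*Proof.* Fix a partial history, and let $s'$ be the corresponding partial sum of $s$. Let $P$ be a projector determined by this history whose range is orthogonal to every $Q$ used in $s'$. Integration by parts in the posterior of $\theta$ gives
$$n\,\mathbb E[\|P\theta\|^2\mid\text{history}]=\operatorname{rank}P+\mathbb E[\langle P\theta,s'\rangle\mid\text{history}].\tag{7}$$
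Put $\bar s=(\mathbb E\|s\|^2)^{1/2}$, and recall that $\mathbb E\|\theta\|^2=1$. Applying (7) with $P=P_E$ at each flag and summing gives
$$n\,\mathbb E\|Q_*\theta\|^2\le\mathbb E\operatorname{rank}Q_*+\bar s.$$
Next apply (7) when $(a,b)$ is chosen, with $P$ the projector onto the span of $Q^\perp a$. Since $\mathbb E\|s'\|^2\le\bar s^2$, this gives $n\,\mathbb E\|P\theta\|^2\le1+\bar s$.

As $\|a\|\le1$, we have $|\langle\theta,a\rangle|\le\|Q_*\theta\|+\|P\theta\|$. Now use Lemmas 8 and 9. □

*Proof of Theorem 2.* Choose a small constant $c_1$ and then a large constant $C_1$. Suppose first that
$$n\ge C_1k^2,\qquad T\le T_0:=\lfloor c_1n^3/k^5\rfloor,$$
and take $\epsilon=c_1\min\{1,\sqrt{n/(k^3T)}\}$. By Lemma 10, $\mathbb E|\langle\theta,a\rangle|\le1/16$ for every played point.

Let $\mathcal E_t$ be the event that the origin lies in the convex hull of the rows of $Z_t$. For $2k$ independent standard Gaussian points in $\mathbb R^k$, this event has probability $1/2$ [27]. On $\mathcal E_t$, we have $\max_l[V_t\Phi(y)]_l\ge0$ for every point $y=(a,b)$ played in round $t$. Consequently,
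$$\min\{f_t(y),\epsilon/2\}\ge\epsilon\big(\tfrac12\mathbf 1_{\mathcal E_t}-|\langle\theta,a\rangle|\big).\tag{8}$$

Let $x^*=(a^*,b^*)$ be the unit vector along $(\theta,W\theta)$. Let $\Omega$ be the event that $\|W\|\le3$, $\|\theta\|\le2$, $\langle\theta,a^*\rangle\ge3/5$, and every row of every $V_t$ has norm at most $2$. Both $\|\theta\|$ and $\|W\theta\|$ concentrate at $1$, so $\langle\theta,a^*\rangle$ concentrates at $1/\sqrt2$. Standard Gaussian tail bounds give
$$\mathbb P(\Omega^c)\le CkTe^{-cn}\le1/8.$$
On $\Omega$, all losses are $C$-Lipschitz, and
$$f_t(x^*)\le(\epsilon/2+\epsilon/10-3\epsilon/5)_+=0.$$
By (8),
$$\mathbb E[\mathcal R_T\mathbf 1_\Omega]\ge\epsilon T\Big(\frac14-\frac1{16}-\frac1{16}\Big)=\frac{\epsilon T}8.$$
Some realization in $\Omega$ therefore has expected regret at least $c\min\{T,\sqrt{dT/k^3}\}$. Dividing the losses by a constant makes them $1$-Lipschitz.

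If $T>T_0$, use this construction for $T_0$ rounds and zero losses afterwards. The regret is then at least $cd^2/k^4$.

If $n<C_1k^2$, let $f_1(x)=1\pm x_1$ with a random sign, followed by zero losses. The first query alone causes expected regret $1/k\ge ck^{-5}d^2$. □

### B. Proof of Theorem 3

Let $q(v)=\cos^2(\pi v/2)$ on $[-1,1]$, extended by zero. This is a continuously differentiable symmetric density with Fisher information $\pi^2$.

*Proof of (a).* Let $\sqrt d\,\theta$ be uniform on $[-1,1]^d$. Let $\sqrt d\,\xi_t$ have independent coordinates with density $q$, and let $c_t$ be uniform on $[-M,M]$. Put
$$f_t(x)=c_t+\langle\xi_t-\epsilon\theta,x\rangle,\qquad\epsilon=\frac1{2\pi}\min\{1,\sqrt{d/T}\}.$$
These losses are $2$-Lipschitz.

Given the past and the gradient of $f_t$, the first value of round $t$ is within total variation distance $1/M$ of the uniform law on $[-M,M]$. Up to total variation $T/M$, we may therefore replace all first values by independent noise, while keeping the difference between the two values of each round. This changes the expected regret by at most $CT^2/M$, which is negligible for large $M$.

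In the modified game, both points of round $t$ are independent of $\xi_t$. The informative feedback is $\langle\xi_t-\epsilon\theta,u_t\rangle$ for a unit vector $u_t$ chosen by the learner.

The location score of $\langle\xi_t,u_t\rangle$ is a conditional expectation of the inner product of $u_t$ with the score of $\xi_t$. Its second moment is thus at most $\pi^2d$. Hence the score $s$ of any partial history with respect to $\theta$ has $\mathbb E\|s\|^2\le\pi^2\epsilon^2dT$.

For a point $y$ determined by that history, integration by parts in each $\theta_i$ gives
$$\mathbb E\langle\theta,y\rangle=\sum_i\mathbb E\Big[\frac{1/d-\theta_i^2}2\,s_iy_i\Big]\le\frac{\mathbb E\|s\|}{2d}\le\frac14.$$
On the other hand, $\mathbb E\|\theta\|\ge d^{-1/2}\sum_i\mathbb E|\theta_i|=1/2$. The expected regret against $\theta/\|\theta\|$ is therefore at least $\epsilon T/4$. Divide the losses by $2$. □

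*Proof of (b).* We use only the first coordinate. Let $\theta$, $c_t$ and $4\xi_t$ be independent with density $q$, and put
$$f_t(x)=c_t+\tfrac12(x-\theta)^2+\xi_t(x-\theta).$$
After division by $4$, these losses are $1$-Lipschitz and bounded by $1$.

Condition on $\theta$ and the earlier rounds, and write $a=y_{t,1}-\theta$. The first query has expected excess loss $a^2/2$ over $\theta$. Its value is equivalent to $o=c_t+a\xi_t$. With $m(o)=\mathbb E[\xi_t\mid o]$, the second query has expected excess loss at least $-\mathbb Em(o)^2/2$.

Let $q_\xi(o)=q(o-a\xi)$ and $\bar q=\mathbb E_\xi q_\xi$. Then $m\bar q=\mathbb E_\xi[\xi(q_\xi-\bar q)]$. Factor $q_\xi-\bar q$ as a difference of squares. The Cauchy–Schwarz inequality and $|\xi|\le1/4$ give
$$m^2\bar q\le\tfrac14\mathbb E_\xi\big(\sqrt{q_\xi}-\sqrt{\bar q}\big)^2.$$
Let $\xi'$ be an independent copy of $\xi$. Convexity of the squared Hellinger distance and $\int((\sqrt q)')^2=\pi^2/4$ imply
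$$\mathbb Em(o)^2\le\frac14\,\mathbb E\int\big(\sqrt{q_\xi}-\sqrt{q_{\xi'}}\big)^2\le\frac{\pi^2a^2}{64}\le\frac{a^2}2.$$
Thus round $t$ contributes at least $\mathbb E(y_{t,1}-\theta)^2/8$ to the regret.

The whole function $f_t$ is determined by its coefficients $u=\xi_t-\theta$ and $v=c_t-\xi_t\theta+\theta^2/2$. Their density is
$$4\,q(4u+4\theta)\,q(v+u\theta+\theta^2/2),$$
whose Fisher information about $\theta$ is at most $17\pi^2$. The van Trees inequality [13] bounds the mean squared error below by the reciprocal of the sum of the prior and data informations. Hence $\mathbb E(y_{t,1}-\theta)^2\ge1/(17\pi^2t)$. Summing over $t$ proves the claim. □

### C. Proof of Theorem 4

Let $h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle$ and $\zeta_t=\theta_{t+1}-\theta_t$. Since $|D_t|\le L$, we have $R\|\zeta_t\|\le dLR\le\eta/2$. Thus $0\le h(\theta_t)\le\eta T$ for all $t\le T+1$.

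*Feasibility.* By convexity, $\mathcal K$ contains the ball of radius $r\eta/(h_t+\eta)$ around $x_t$. Both $\tau$ and $\lambda_t|D_t|$ are at most this radius.

*Stability.* Let $v=\mathrm{LP}_{\mathcal K}(\theta)$ with $\theta\ne0$. Apply strong convexity to $v$ and any $x\in\mathcal K$, and let the weight of $v$ tend to one. This gives $\langle\theta,v-x\rangle\ge\frac\alpha2\|\theta\|\|v-x\|^2$. It follows that
$$h(\theta+\zeta)-h(\theta)-\langle v,\zeta\rangle=\max_{x\in\mathcal K}\langle\theta+\zeta,x-v\rangle\le\frac{\|\zeta\|^2}{2\alpha\|\theta\|}.\tag{9}$$
Define $\psi(a)=a-\eta\log(1+a/\eta)$ and $\Psi=\psi\circ h$. Then $\psi'(a)=a/(a+\eta)$. Between $h_t$ and $h(\theta_{t+1})$, we have $\psi''\le2/(h_t+\eta)$. Taylor's theorem, (9) and $h_t\le R\|\theta_t\|$ give
$$\Psi(\theta_{t+1})-\Psi(\theta_t)-\langle x_t,\zeta_t\rangle\le\frac{\kappa\|\zeta_t\|^2}{h_t+\eta}=\frac{\lambda_tD_t^2}6.\tag{10}$$
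This also holds when $\theta_t=0$, because $\psi'(0)=0$.

*The later queries.* Smoothness gives $|D_t-\langle\nabla f_t(x_t),e\rangle|\le\ell\tau/2$. Since $\lambda_t\ell\le1$,
$$f_t(x_t-\lambda_tD_te)\le f_t(x_t)-\lambda_tD_t^2/2+L\tau.$$
As $k\ge3$, it follows that
$$\frac1k\sum_if_t(y_{t,i})\le f_t(x_t)-\frac{\lambda_tD_t^2}6+L\tau.\tag{11}$$

*Regret.* The conditional mean of $-\zeta_t$ is within distance $\sqrt d\,\ell\tau/2$ of $\nabla f_t(x_t)$. For every $x^*\in\mathcal K$, convexity therefore gives
$$\mathbb E[f_t(x_t)-f_t(x^*)]\le\mathbb E\langle\zeta_t,x^*-x_t\rangle+\sqrt d\,\ell R\tau.$$
Combine this with (10) and (11). The terms $\lambda_tD_t^2/6$ cancel, and summing over $t$ yields
$$\mathbb E[\mathcal R_T]\le\mathbb E[h(\theta_{T+1})-\Psi(\theta_{T+1})]+T\tau(L+\sqrt d\,\ell R)\le\eta\log(1+T)+\eta.\qquad\square$$
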